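\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Multi-Platform Ad Markets with a GSP Auction\\ Can Have No Approximate Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small Value pacing tells a budget-constrained advertiser how to respond to fixed distributions of competing bids on several platforms. We ask whether all advertisers can respond optimally at once. Consider a generalized second price (GSP) auction with $n$ bidders, click-through rates $\alpha_1\ge\dots\ge\alpha_n\ge0$, continuous bids, uniform tie-breaking and no reserve price. Whenever $\alpha_2>\alpha_n$, we construct independent private values with smooth positive densities for which, for some $\eps>0$, there is no $\eps$-Bayes--Nash equilibrium, even in mixed and asymmetric strategies. The condition is sharp, and it holds in every auction with at least two positions and more bidders than positions. Budgets alone can cause the failure: it occurs in a market with one such GSP platform and one posted-price platform, among advertisers who differ only in their budgets. Finally, we classify the markets composed of GSP, generalized first price, VCG and posted-price platforms, with budgets enforced in expectation. Approximate equilibria exist for all bounded independent values and all positive budgets if and only if every GSP platform has $\alpha_2=\alpha_n$.\par}

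\section{Introduction}
\label{sec:intro}

An online advertiser usually spends one budget on several platforms, and the platforms sell their ad positions under different rules. The main formats are the Vickrey--Clarke--Groves (VCG), generalized first price (GFP) and generalized second price (GSP) auctions. Only the first is incentive compatible. \citet{susan2023} showed, under regularity conditions, that one principle handles all three. The advertiser should scale all her values by a common multiplier and then best respond on each platform as if the scaled values were her true ones. They call this strategy value pacing.

Their analysis takes the distributions of competing bids as given. The competitors, however, are advertisers facing the same problem. A stationary market of optimizing advertisers requires bid distributions that are best responses to one another. \citet{balseiro2023} proved that such an equilibrium exists for symmetric bidders in standard single-item auctions, a class which, as \citet{susan2023} point out, excludes GFP and GSP.

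For GSP the question is difficult even without budgets. \citet{gomes2014} found that bidders with i.i.d.\ values may lack a symmetric equilibrium when click-through rates are close to each other. Their result leaves room for equilibria that are asymmetric or approximate. It also suggests that GSP is safe when click-through rates fall quickly, as they do in the experiments of \citet{susan2023}. Unequal budgets take us outside the i.i.d.\ setting, because they lead to unequal multipliers. We therefore study the following question:

\begin{quote}
Which auction formats guarantee that advertisers with different budgets can all bid optimally, or at least nearly optimally, against one another?
\end{quote}

We work with independent private values, continuous bids and uniform tie-breaking. The GSP auctions have no reserve price and no random quality scores. We write $\alpha_k$ for the click-through rate (CTR) of rank $k$ among the $n$ bidders, with $\alpha_k=0$ if that rank receives no position.

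\textbf{Main Contributions.}
\textit{A single auction: GSP need not have an approximate equilibrium.} For every CTR vector with $\alpha_2>\alpha_n$, we find value distributions and an $\eps>0$ such that, in every mixed strategy profile, some bidder can gain more than $\eps$ by deviating (Theorem~\ref{thm:gsp}). The failure persists under small perturbations, so the distributions can be taken smooth or finitely supported. If $\alpha_2=\alpha_n$, an exact equilibrium always exists.

\textit{Several platforms: unequal budgets suffice.} For the same CTR vectors, we construct a market with a GSP platform and a posted-price platform that has no $\eps$-equilibrium for some $\eps>0$, although its advertisers have i.i.d.\ values and differ only in their budgets (Theorem~\ref{thm:budgets}). When the CTRs are convex, the same market has an exact equilibrium if the budgets are equal (Proposition~\ref{prop:equal}). Both statements apply to six bidders and three positions with CTRs $(1,0.5,0.25)$, the configuration simulated by \citet{susan2023}.

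\textit{A classification of formats.} Among markets built from GSP, GFP, VCG and posted prices, a GSP platform with $\alpha_2>\alpha_n$ is the only obstacle to guaranteed existence of approximate equilibria (Theorem~\ref{thm:class}). Restricting bids to a grid restores existence in our examples. However, every equilibrium then has a bid distribution with an atom whose size does not shrink with the grid (Corollary~\ref{cor:grid}).

These are worst-case results. The value distributions are built for the purpose, and $\eps$ comes from a compactness argument that gives no numerical bound.

\section{Other Related Works}
\label{sec:related}

\textbf{Equilibria of position auctions.} With complete information, GSP always has an efficient pure equilibrium \citep{edelman2007,varian2007}. The closest work to ours is \citet{gomes2014}, who characterize through an integral equation when i.i.d.\ bidders have an efficient Bayes--Nash equilibrium. For GFP with i.i.d.\ bidders, the equilibrium is unique and efficient \citep{chawla2013}. \citet{caragiannis2015} bound the welfare of all Bayes--Nash equilibria of GSP and note that existence is guaranteed when bids are discrete. \citet{athey2010} study GSP with random quality scores. Pure equilibria of the complete-information game can fail under hard budgets \citep{diaz2013} or non-separable CTRs \citep{cavallo2014}. None of these works rules out all mixed approximate equilibria, and we know of no published result that does so for GSP with independent private values.

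\textbf{Equilibria with budgets.} Existence is known for second price auctions \citep{balseiro2015,conitzer2022} and for the symmetric standard auctions of \citet{balseiro2023}. Recent work on position auctions studies equilibria in which each advertiser bids a fixed multiple of her values \citep{dutting2026,afiouni2026}. \citet{filos2026} show that games played with such multipliers may have no approximate pure equilibrium. Our advertisers may use any bidding function and may randomize.

\textbf{Discontinuous games.} Games without approximate equilibria go back to \citet{sion1957}, and \citet{simon2017} give a Bayesian example. Private-value auctions are generally better behaved. \citet{jackson2005} prove existence for a large class of them, building on the limits with endogenous tie-breaking of \citet{jackson2002}. We borrow from the latter the idea that a limit of bid profiles should remember the order of nearly tied bids. We also use an idea from the analysis of the Vickrey auction by \citet{blume2004}: a third bidder eliminates many of the equilibria that two bidders can sustain.

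\section{Model}
\label{sec:model}

\textbf{Notation.} We describe a distribution on $[0,\infty)$ by its left-continuous quantile function $Q$, and $\|\cdot\|_1$ is the norm of $L^1[0,1]$. One-sided limits are written $f(s-)$ and $f(s+)$.

\subsection{Single-Auction Setting}

\textbf{Auction rules.} There are $n\ge2$ bidders and CTRs $1=\alpha_1\ge\alpha_2\ge\dots\ge\alpha_n\ge0$. Each bidder submits a bid in $[0,\infty)$. Bidders are ranked by decreasing bid, with ties broken uniformly at random, and rank $k$ receives $\alpha_k$ clicks. In GSP, the price per click is the bid of the next rank, or zero for rank $n$. In GFP, it is the bidder's own bid. VCG charges the usual truthful payments. We also allow a platform to post a price $M>0$ and sell one click at that price to everyone who bids at least $M$.

\textbf{Bidders.} Values per click are private, nonnegative, bounded and independent across bidders. We write $\bar v$ for an upper bound on them. Utility is value times clicks minus payment. A strategy maps a value to a distribution of bids. A profile is an \emph{$\eps$-equilibrium} if no bidder can raise her expected utility by more than $\eps$ by changing her strategy. The expectation includes her own value. This is weaker than requiring every type to be $\eps$-optimal, so our negative results cover that notion too.

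\subsection{Multi-Platform Setting}

There are $J$ platforms, each with its own format and CTRs. Bidder $i$ has a budget $\rho_i>0$ and values $(v_{i1},\dots,v_{iJ})$. The value vectors are bounded and independent across bidders. A strategy maps a value vector to a distribution of bid vectors. Given the other strategies, let $\bar x_{ij}(b)$ and $\bar p_{ij}(b)$ be her expected clicks and payment when she bids $b$ on platform $j$. She faces the offline problem of \citet{susan2023}:
\begin{equation}
\label{eq:offline}
\max\ \sum_{j=1}^J\E\big[v_{ij}\bar x_{ij}(b_{ij})-\bar p_{ij}(b_{ij})\big]
\qquad\text{s.t.}\qquad \sum_{j=1}^J\E\big[\bar p_{ij}(b_{ij})\big]\le\rho_i .
\end{equation}

\begin{definition}
A profile is an \emph{$\eps$-equilibrium of the market} if every bidder's strategy is feasible for her problem \eqref{eq:offline} and within $\eps$ of its optimal value.
\end{definition}

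\section{Non-Existence in a Single GSP Auction}
\label{sec:single}

Our first theorem excludes approximate equilibria on a whole neighborhood of one instance. The neighborhood places no restriction on how the values above a level $H$ are spread out. We need this freedom when we introduce budgets.

\begin{theorem}
\label{thm:gsp}
Consider the GSP auction of Section~\ref{sec:model}.
\begin{enumerate}
\item If $\alpha_2>\alpha_n$, there are $H>1$, quantile functions $Q_1,\dots,Q_n$ with values in $[0,H]$, and $\eps>0$ with the following property. For all bounded independent values whose quantile functions $Q_i'$ satisfy
\[
\big\|\min\{Q_i',H\}-Q_i\big\|_1\le\eps\qquad(i=1,\dots,n),
\]
the auction has no $\eps$-equilibrium.
\item If $\alpha_2=\alpha_n$, the auction has an exact equilibrium for all bounded values.
\end{enumerate}
\end{theorem}

The neighborhood in part 1 contains distributions with smooth positive densities on $[0,H]$, as well as finitely supported ones. In GSP, bidding above one's value is weakly dominated by bidding the value \citep[Section 2.3]{caragiannis2015}. An $\eps$-equilibrium of the game in which overbidding is forbidden is therefore an $\eps$-equilibrium of our game, so part 1 applies to that game as well.

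\begin{proof}
For part 2, let bidder 1 bid $\bar v>0$ and let the others bid $0$. Nobody pays anything, and bidder 1 has the top rank. Any other bidder receives $\alpha_2$ free clicks with every bid below $\bar v$, and has nonpositive utility with every other bid.

Part 1 is proved in Section~\ref{sec:proofgsp}, and we outline the argument here. At each bid level there is a threshold $\theta_{ij}=\theta_{ji}$ such that bidder $i$ gains from overtaking bidder $j$ exactly when her value exceeds $\theta_{ij}$. It depends on the bids of the remaining bidders. We arrange that $\theta_{23}<\theta_{13}<\theta_{12}$ on a range of bids that only bidders 1, 2 and 3 use. We then show that somewhere in this range all three must satisfy their first-order conditions.

These conditions are three homogeneous linear equations in the three bid densities. Their determinant must vanish, which expresses the value of bidder 2 in terms of the values of bidders 1 and 3 and the bid. This expression turns out to be \emph{decreasing} in the bid. We give bidders 1 and 3 values without gaps, and we give bidder 2 values with gaps everywhere. When her value jumps upward across a gap, the bid would have to jump downward, which is impossible. The argument is carried out for limits of approximate equilibria, which may contain ties and overbidding.
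\end{proof}

\section{Equilibria Across Platforms with Budgets}
\label{sec:multi}

We first record the duality argument behind value pacing \citep{balseiro2023,susan2023} in a form that needs no smoothness. Given the other strategies, the dual function of \eqref{eq:offline} is
\[
\Gamma_i(\mu)=\mu\rho_i+\sum_{j=1}^J\E\Big[\sup_{b\ge0}\ v_{ij}\bar x_{ij}(b)-(1+\mu)\bar p_{ij}(b)\Big],\qquad \mu\ge0 .
\]
Each expectation lies in $[0,\bar v]$, because a bid of zero is free. Hence every minimizer of $\Gamma_i$ is at most $J\bar v/\rho_i$.

\begin{lemma}
\label{lem:pacing}
In an $\eps$-equilibrium of the market, each $\Gamma_i$ has a minimizer $\mu_i$. The bids on any platform $j$ form an $\eps$-equilibrium of that auction without budgets and with values $v_{ij}/(1+\mu_i)$.
\end{lemma}

\begin{proof}
Since bidder $i$ may randomize, her attainable pairs of utility and spending form a convex set. Bidding zero is strictly feasible. By strong duality, the optimal value of \eqref{eq:offline} is $\Gamma_i(\mu_i)$ for a minimizer $\mu_i$. Let $S_i\le\rho_i$ be her spending. Let $R_{ij}\ge0$ be the most she can gain by deviating on platform $j$ with value $v_{ij}/(1+\mu_i)$. The difference between $\Gamma_i(\mu_i)$ and her utility equals $\mu_i(\rho_i-S_i)+(1+\mu_i)\sum_jR_{ij}$, and it is at most $\eps$. Thus $R_{ij}\le\eps$. On platform $j$, her other values act only as private randomization.
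\end{proof}

Budgets can only rescale a value distribution. The next theorem, proved in Section~\ref{sec:proofbudgets}, shows that rescaled copies of one distribution are already asymmetric enough.

\begin{theorem}
\label{thm:budgets}
Suppose that $\alpha_2>\alpha_n$. There is a market with a GSP platform with CTRs $\alpha$ and a posted-price platform such that 1) on each platform the values are i.i.d.\ with a smooth positive density on a bounded interval starting at $0$, 2) the values are independent across platforms, and 3) for suitable budgets and some $\eps>0$, there is no $\eps$-equilibrium.
\end{theorem}

For convex CTRs, the differences between the budgets are the only cause. We check this in Section~\ref{sec:proofequal}, using the integral equation of \citet{gomes2014}.

\begin{prop}
\label{prop:equal}
Suppose in addition that $\alpha_k-\alpha_{k+1}$ is nonincreasing in $k\in\{1,\dots,n-1\}$. If the budgets in the market of Theorem~\ref{thm:budgets} are replaced by any common budget $\rho>0$, the market has an exact equilibrium.
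\end{prop}

We can now answer the question of the introduction. The proof is in Section~\ref{sec:proofclass}.

\begin{theorem}
\label{thm:class}
Fix $n$ bidders and $J$ platforms, each running GSP, GFP, VCG or a posted price as in Section~\ref{sec:model}. The following are equivalent.
\begin{enumerate}
\item The market has an $\eps$-equilibrium for every $\eps>0$, all positive budgets, and all bounded values that are independent across bidders.
\item Every GSP platform has $\alpha_2=\alpha_n$.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:class} also shows that exact equilibria exist in all these formats when bids lie on a finite grid containing $0$. One might expect that a fine grid gives nearly continuous bid distributions, like those assumed in the analysis of value pacing. In our examples it cannot.

\begin{corollary}
\label{cor:grid}
Take an auction from part 1 of Theorem~\ref{thm:gsp}, or the market constructed for Theorem~\ref{thm:budgets}. There is $p>0$ such that, if GSP bids are restricted to any finite grid containing $0$, then in every exact equilibrium some bidder submits one particular GSP bid with probability at least $p$.
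\end{corollary}

\begin{proof}
Let $p=\eps/(n\bar v)$, and suppose that all atoms are smaller than $p$. Consider a deviation to a real bid, which we may assume is at most the bidder's value. Rounding it down to the grid changes the outcome only if a rival submits exactly the rounded bid. This costs at most $np\bar v=\eps$. The profile is thus an $\eps$-equilibrium with continuous bids, contradicting Theorem~\ref{thm:gsp}. For the market, apply the same argument to the paced values. Lemma~\ref{lem:pacing} and the estimate of the multipliers in Section~\ref{sec:proofbudgets} hold unchanged on a grid.
\end{proof}

\section{Conclusion and Future Directions}

Value pacing treats GSP, GFP and VCG alike from the viewpoint of one advertiser. The formats differ once all advertisers optimize. GFP and VCG always admit approximate equilibria, while GSP with $\alpha_2>\alpha_n$ does not, and unequal budgets are enough to expose the difference. In the markets we construct, no bidding algorithms can settle on strategies that are arbitrarily accurate best responses to one another.

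Several questions remain. We do not know how large the unavoidable gain from deviating can be relative to the bidders' utilities. Our construction uses a density with deep valleys, so a shape restriction such as log-concavity might restore existence for convex CTRs. Reserve prices and other tie-breaking rules also need a separate analysis.

\newpage
\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:gsp}}
\label{sec:proofgsp}

We prove part 1 in seven steps. Throughout, $\alpha_2>\alpha_n$, and hence $n\ge3$.

\medskip\noindent
\textbf{Step 1: describing a bid profile by its order.}
A \emph{ranked profile} consists of
\begin{itemize}
\item nondecreasing functions $G_1,\dots,G_n:[0,1]\to[0,1]$ with $\sum_iG_i(s)=ns$;
\item a nondecreasing function $\beta:[0,1]\to[0,2]$;
\item a closed set $A\subseteq[0,1]$ containing $0$ and $1$, such that $\beta$ is constant and every $G_i$ is affine on each component of $[0,1]\setminus A$.
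\end{itemize}
We call these components \emph{pools}. They represent ties. Each $G_i$ is an $n$-Lipschitz distribution function, and the \emph{mass} of bidder $i$ in a set is its $dG_i$-measure. Bidder $l$ draws a location $\sigma_l\sim G_l$ independently and bids $\beta(\sigma_l)$. Higher locations rank first.

Let $X_i(s)$ and $P_i(s)$ be the expected clicks and GSP payment of bidder $i$ at location $s$, and put $U_i(v,s)=vX_i(s)-P_i(s)$. Let $\bar U_i(v,s)$ be the average of $U_i(v,\cdot)$ over the pool containing $s$, or $U_i(v,s)$ if $s\in A$.

For a pair $i\ne j$ and a location $s$, define the random variables
\[
k=1+\#\{l\notin\{i,j\}:\sigma_l>s\},\qquad
c=\max\{\beta(\sigma_l):l\notin\{i,j\},\ \sigma_l<s\},
\]
with $\max\emptyset=0$. If $i$ overtakes $j$ at $s$, she moves from rank $k+1$ at price $c$ to rank $k$ at price $\beta(s)$. Summing these jumps and taking expectations gives
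\begin{equation}
\label{eq:diff}
dX_i=\sum_{j\ne i}w_{ij}\,dG_j,\qquad dP_i=\sum_{j\ne i}\pi_{ij}\,dG_j,
\end{equation}
where $w_{ij}(s)=\E[\alpha_k-\alpha_{k+1}]$ and $\pi_{ij}(s)=\E[\alpha_k\beta(s)-\alpha_{k+1}c]$. Both are symmetric in $i,j$ and involve neither $G_i$ nor $G_j$. Since $0\le c\le\beta(s)$,
\begin{equation}
\label{eq:pibound}
0\le\beta w_{ij}\le\pi_{ij}\le\beta .
\end{equation}
Where $w_{ij}>0$, we define the threshold
\begin{equation}
\label{eq:theta}
\theta_{ij}=\frac{\pi_{ij}}{w_{ij}}=\kappa_{ij}\beta-\zeta_{ij},\qquad
\kappa_{ij}=\frac{\E[\alpha_k]}{w_{ij}},\qquad
\zeta_{ij}=\frac{\E[\alpha_{k+1}c]}{w_{ij}} .
\end{equation}
Then $dU_i=\sum_{j\ne i}w_{ij}(v-\theta_{ij})\,dG_j$.

The quantities $w_{ij}(s)$ and $\kappa_{ij}(s)$ are the values at $(G_l(s))_{l\ne i,j}$ of two symmetric functions $w$ and $\kappa$ that depend only on $\alpha$. Because $\alpha_1>\alpha_n$, the polynomial $w$ is positive on $(0,1)^{n-2}$. Likewise, $X_i$ is a multilinear polynomial in $(G_j)_{j\ne i}$, with partial derivatives $w_{ij}$.

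\medskip\noindent
\textbf{Step 2: constructing the instance.}
Call $\alpha$ \emph{geometric} if $\alpha_k=\gamma^{k-1}$ for all $k\le n$. In that case $0<\gamma<1$ and $\kappa\equiv1/(1-\gamma)$. Conversely, the probabilities of the events $k=1,\dots,n-1$ are linearly independent polynomials. So a constant $\kappa$ forces $\alpha_k=\kappa(\alpha_k-\alpha_{k+1})$ for all $k<n$, and $\alpha$ is geometric.

Choose distinct $q_1,\dots,q_n\in(0,1)$. If $\alpha$ is not geometric, then $\kappa$ is continuous, symmetric and nonconstant, so we can choose them with
\begin{equation}
\label{eq:kappa}
\kappa(q_1,q_4,\dots,q_n)<\kappa(q_2,q_4,\dots,q_n)<\kappa(q_3,q_4,\dots,q_n).
\end{equation}
Fix $a>0$ such that the $q_i$ lie in $[2a,1-2a]$ and differ pairwise by at least $a$. Set
\[
w_0=\min_{[a/6,\,1-a/6]^{n-2}}w\in(0,1],\qquad \Lambda=\frac6{w_0},\qquad H=2\Lambda,\qquad C=2\Lambda^2 .
\]
If $\alpha$ is not geometric, let $\eta_1=\eta_2=0$. If it is geometric, let $\eta_1=a/4$ and $\eta_2=\frac12w_0\alpha_nC^{-13}\eta_1$.

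Fix a closed nowhere dense set $K\subset[0,1]$ that has positive Lebesgue measure in $[x,2x]$ for every $x\in(0,\frac12]$. For example, take $0$ together with a fat Cantor set in each interval $[2^{-(m+1)/2},2^{-m/2}]$, $m\ge0$. For a parameter $\delta\in(0,a/4]$, the value distributions are as follows.
\begin{itemize}
\item Every bidder $i$ has value $0$ with probability $q_i$.
\item Bidders 1 and 3 have density $\delta$ on $[0,1]$. Bidder 2 has density $\delta^2$ on $K$.
\item Bidders 1 and 2 have atoms of mass $\eta_1$ and $\eta_2$, respectively, at $C^{-12}$.
\item All remaining probability is placed at $H$.
\end{itemize}
Let $Q_i$ be the quantile functions, and let $\bar q_i$ be the probability that bidder $i$ has a value of at most $1$. Then $\bar q_i\le q_i+a/2<1-a$, and the intervals $[q_i,\bar q_i]$ are disjoint. We will take $\delta$ small. Constants in $O(\cdot)$ depend neither on $\delta$ nor on the profile.

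\medskip\noindent
\textbf{Step 3: passing to a limit.}
Given a ranked profile, put $V_i(s)=Q_i(G_i(s))$. For $b\in[0,1]$, let $r(b)=\sup\{s:\beta(s)\le b\}$, with $\sup\emptyset=0$. Since $\beta$ is constant on pools, $r(b)\in A$. We call the profile a \emph{limit equilibrium} if, for every $i$ and $dG_i$-almost every $s$,
\begin{equation}
\label{eq:limit}
\bar U_i(V_i(s),s)\ge U_i(V_i(s),r)
\quad\text{for all }r\in A\cap[0,r(1)]\text{ such that }V_i(s)\le1\text{ or }r>s .
\end{equation}

\begin{lemma}
\label{lem:limit}
If part 1 of Theorem~\ref{thm:gsp} fails for these $H,Q_1,\dots,Q_n$ and every $\eps>0$, then a limit equilibrium exists.
\end{lemma}

\begin{proof}
For each $m$, take a $(1/m)$-equilibrium for quantile functions $Q_i^m$ with $\min\{Q_i^m,H\}\to Q_i$ in $L^1$. Let $\Phi_m$ be the average of the $n$ distribution functions of the bids. Assign to a bid $b$ a uniformly random location in $[\Phi_m(b-),\Phi_m(b)]$. This implements uniform tie-breaking. Let $G_i^m$ be the distribution function of the location of bidder $i$, let $\beta^m=\min\{\Phi_m^{-1},2\}$, and let the pools be the nonempty intervals $(\Phi_m(b-),\Phi_m(b))$. This defines a ranked profile with a set $A^m$.

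We may assume that the bid $\Phi_m^{-1}(s)$ is paired with the value $V_i^m(s)=Q_i^m(G_i^m(s))$, where $s\sim G_i^m$, and that ties are then broken afresh. Indeed, this pairing preserves all bid and value distributions. Expected clicks are nondecreasing in the bid, so by the rearrangement inequality it lowers nobody's utility.

The utility of the type at $s$ is at most $\bar U_i^m(V_i^m(s),s)$, because truncating bids at $2$ only lowers prices. Every $r\in A^m$ with $0<r\le\Phi_m(2)$ equals $\Phi_m(b)$ or $\Phi_m(b-)$ for some $b\le2$. Thus a bidder with value $v$ can get arbitrarily close to $U_i^m(v,r)$ by bidding slightly above or below $b$. Bidding zero gives her at least $U_i^m(v,0)$.

Pass to a subsequence along which $G_i^m\to G_i$ uniformly, $\beta^m\to\beta$ pointwise, and $A^m\to A$ in the Hausdorff metric. A compact interval disjoint from $A$ eventually lies in one pool of $A^m$, so the limit is a ranked profile. The densities of the $G_i^m$ are bounded by $n$ and converge weak$^*$. It follows that $X_i^m\to X_i$ and $P_i^m\to P_i$ pointwise. The convergence is uniform, since these functions are uniformly Lipschitz by \eqref{eq:diff}.

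Exclude $0$, $1$ and the countably many endpoints of limit pools. For any other $s$, the pool of $s$ in $A^m$ converges to its pool in $A$, where a point outside all pools counts as its own pool. Also exclude the $dG_i$-null set on which $G_i(s)$ is $0$, $1$ or a discontinuity point of $Q_i$. At the remaining points, $\min\{V_i^m(s),H\}\to V_i(s)$.

Fix $r\in A\cap[0,r(1)]$. Since $\liminf\Phi_m(2)\ge r(1)$ and $\Phi_m(2)\in A^m$, there are $r_m\in A^m$ with $r_m\le\Phi_m(2)$ and $r_m\to r$. Let $E$ be the set of remaining points $s$ with $V_i(s)\le1$ or $s<r$. For $s\in E$ and $v=\min\{V_i^m(s),H\}$, put
\[
D_m(s)=\big(U_i^m(v,r_m)-\bar U_i^m(v,s)\big)^+\cdot\mathbf 1\{V_i^m(s)\le H\text{ or }s<r_m\}.
\]
Lowering the value can only lower the gain from an upward move. Hence $D_m(s)$ is at most what the type at $s$ can gain by deviating, and $\int_ED_m\,dG_i^m\le1/m$. The functions $D_m$ are uniformly bounded and converge on $E$ to $D(s)=(U_i(V_i(s),r)-\bar U_i(V_i(s),s))^+$. The bounded, weak$^*$ convergent densities give $\int_ED\,dG_i=0$. Applying this to a countable dense set of $r$ proves \eqref{eq:limit}.
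\end{proof}

It remains to show that no limit equilibrium exists when $\delta$ is small. Fix one. A \emph{type} of bidder $i$ is a location $s$ satisfying \eqref{eq:limit}, with value $V_i(s)$ and bid $\beta(s)$. Statements about all types ignore sets of zero mass, and ``has types'' refers to a set of positive mass.

\medskip\noindent
\textbf{Step 4: comparing bids with values.}

\begin{lemma}
\label{lem:zero}
Types of value $0$ bid $0$. That is, $G_i(r(0))\ge q_i$ for every $i$.
\end{lemma}

\begin{proof}
Let $r_0$ be the first point of $A$ with $G_i(r_0)\ge q_i$ for all $i$, and suppose that $r(0)<r_0$. Some bidder $i$ has types of value $0$ arbitrarily close to $r_0$, or in a pool ending at $r_0$. These types pay nothing, since they could move to $0$. As $P_i$ is continuous and nondecreasing, $P_i(r_0)=0$. All rivals lie below $r_0$ with positive probability, so no rival of $i$ has mass in $(r(0),r_0)$. All the mass there belongs to $i$. Consequently, every $j\ne i$ has $G_j(r(0))\ge q_j$ and $P_j(r_0)>0$.

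Let $T$ be the set of rivals of $i$ that have types of positive value below $r(0)$. A type of $j\ne i$ with value less than $\min\{1,P_j(r_0)\}$ cannot lie above $r_0$, where her utility is negative. Bidders 1, 2 and 3 have arbitrarily small positive values, so $|T|\ge2$. A type of positive value below $r(0)$ can move to $r(0)$ for free. She must therefore receive, almost surely, as many clicks as she would at $r(0)$.

Each bidder $l\notin T\cup\{i\}$ has $G_l(r(0))=q_l\in(0,1)$. So for each $m\in\{1,\dots,n-|T|\}$, it happens with positive probability that exactly $m$ bidders lie above $r(0)$ while all members of $T$ lie below it with positive values. On this event each member of $T$ must receive $\alpha_{m+1}$ clicks, and the lowest one receives at most $\alpha_{m+|T|}$. Hence $\alpha_{m+1}=\alpha_{m+|T|}$ for all these $m$. This gives $\alpha_2=\alpha_n$, a contradiction.
\end{proof}

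\begin{lemma}
\label{lem:rough}
Every type of value $v>0$ bids at least $\min\{v,1\}/C$. If $v\le1/C$, she bids at most $Cv$.
\end{lemma}

\begin{proof}
\emph{Upward moves.} Let $b\in[0,1]$, and consider a type of bidder $i$ at $s<r(b)$. Let $s'$ be the left end of her pool, or $s'=s$ if $s\in A$. Suppose that
\begin{equation}
\label{eq:room}
G_j(s')\le1-a\qquad\text{for all }j\ne i .
\end{equation}
Let $\sigma$ be uniform on her pool, or $\sigma=s$ if $s\in A$, and put $\nu=\E\sum_{j\ne i}(G_j(r(b))-G_j(\sigma))$. By \eqref{eq:pibound}, moving to $r(b)$ raises her payment by at most $b\nu$.

We claim that it raises her clicks by at least $\nu/\Lambda$. The lower half of the pool contributes at least half of $\nu$, and there $G_j(\sigma)\le1-a/2$. By Lemma~\ref{lem:zero}, $G_j(r(b))\ge a$. So the middle third of the segment from $(G_j(\sigma))_{j\ne i}$ to $(G_j(r(b)))_{j\ne i}$ has all coordinates in $[a/6,1-a/6]$. The partial derivatives of the polynomial $X_i$ are at least $w_0$ on this third and nonnegative on the rest. The clicks therefore rise by at least $w_0\nu/6$, as claimed. If her value exceeds $\Lambda b$, we conclude that $\nu=0$.

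Next we verify \eqref{eq:room} for all types below $r(1)$. Let $r_1$ be the last point of $A\cap[0,r(1)]$ with $G_j(r_1)\le\bar q_j$ for all $j$. Types below $r_1$ satisfy \eqref{eq:room}. If $r_1<r(1)$, some bidder $h$ has types of value $H$ arbitrarily close to $r_1$, or in a pool starting at $r_1$. They satisfy \eqref{eq:room}, and $H>\Lambda$. Taking $b=1$ shows that no rival of $h$ has mass in $(r_1,r(1))$. All types in this interval thus belong to $h$ and satisfy \eqref{eq:room}.

\emph{Downward moves.} Above $r(b)$ we have $\beta>b$. We also have $\pi_{ij}>0$ there, since $k=1$ and $c=0$ with positive probability. With \eqref{eq:pibound}, this gives $\pi_{ij}>vw_{ij}$ for all $v\le b$. A type of value at most $b$ above $r(b)$ would thus gain by moving to $r(b)$ if any rival had mass in between.

\emph{Conclusion.} Call a bidder \emph{early at $b$} if she has types of value above $\Lambda b$ below $r(b)$. Call her \emph{late at $b$} if she has types of value at most $b$ above $r(b)$. We have shown that no rival has mass between such a type and $r(b)$. Therefore at most one bidder is early at $b$, and at most one is late at $b$.

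Let $b>0$ and $b'=2\Lambda b\le1$. Any bidder $i$ has two rivals among bidders 1, 2 and 3, and both have values in $(\Lambda b,b']$.

Suppose that $i$ has types of value above $\Lambda b'=Cb$ below $r(b)$. She is early at $b$ and at $b'$, and her rivals have no mass in $(r(b),r(b'))$. The two rivals are not early at $b$, so their types with values in $(\Lambda b,b']$ lie above $r(b')$. Both are then late at $b'$, which is impossible.

Suppose instead that $i$ has types of value at most $b$ above $r(b')$. She is late at $b$ and at $b'$, and again her rivals have no mass in $(r(b),r(b'))$. The two rivals are not late at $b'$, so their types with values in $(\Lambda b,b']$ lie below $r(b)$. Both are then early at $b$, which is impossible.

Thus values above $Cb$ bid more than $b$, and values of at most $b$ bid at most $2\Lambda b$. Letting $b$ range over the rationals in $(0,1/(2\Lambda)]$ proves the lemma.
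\end{proof}

\medskip\noindent
\textbf{Step 5: isolating three separated thresholds.}
Let $I=[r(C^{-11}),r(C^{-2})]$. By Lemmas~\ref{lem:zero} and~\ref{lem:rough}, the atoms at $0$ and $C^{-12}$ lie below $I$, and the atoms at $H$ lie above it. Only the continuous parts of bidders 1, 2 and 3 have mass in $I$, so $|I|\le3\delta/n$.

For $i\in\{1,3\}$, write $v_i=\min\{V_i,1\}$. This function is continuous, and $dG_i=\delta\,dv_i$ on $I$. By Lemma~\ref{lem:rough},
\begin{equation}
\label{eq:ends}
v_i\le C^{-10}\text{ at the left end of }I,\qquad v_i\ge C^{-3}\text{ at the right end of }I .
\end{equation}

On $I$ we have $q_l\le G_l\le\bar q_l$ for all $l$. Hence $w_{ij}\ge w_0$ and $1\le\kappa_{ij}\le1/w_0$. The variables $k$ and $c$ change only when $s$ crosses some $\sigma_l$. So $w_{ij}$, $\kappa_{ij}$ and $\zeta_{ij}$ are $O(1)$-Lipschitz on $I$, and they vary there by $O(\delta)$. In particular,
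\begin{equation}
\label{eq:mono}
\theta_{ij}(s)\le\theta_{ij}(s')+O(\delta)\qquad\text{for }s\le s'\text{ in }I .
\end{equation}

We claim that there is $\Delta>0$, independent of $\delta$ and of the profile, such that for small $\delta$,
\begin{equation}
\label{eq:sep}
\theta_{23}+\Delta\le\theta_{13}\le\theta_{12}-\Delta\qquad\text{in the interior of }I .
\end{equation}
If $\alpha$ is not geometric, then $G_l=q_l+O(\delta)$ and $\zeta_{ij}=O(\delta)$. The claim follows from \eqref{eq:kappa} and $\beta\ge C^{-11}$. If $\alpha$ is geometric, all $\kappa_{ij}$ are equal and $\alpha_n\E[c]\le\zeta_{ij}\le\E[c]/w_0$. The atoms at $C^{-12}$ bid at least $C^{-13}$, so
\[
\zeta_{12}=O(\delta),\qquad
\alpha_nC^{-13}\eta_2\le\zeta_{13}\le\frac{\eta_2}{w_0}+O(\delta),\qquad
\zeta_{23}\ge\alpha_nC^{-13}\eta_1=\frac{2\eta_2}{w_0}.
\]
This proves \eqref{eq:sep} in both cases.

Let $S_i$ be the support of the restriction of $dG_i$ to $I$.

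\begin{lemma}
\label{lem:max}
For small $\delta$, every type $s\in I$ of bidder $i$ maximizes $U_i(V_i(s),\cdot)$ over $I$. For $i\in\{1,3\}$, every $s\in S_i$ maximizes $U_i(v_i(s),\cdot)$ over $I$.
\end{lemma}

\begin{proof}
Suppose that a pool in $I$ has masses $p_1,p_2,p_3$, at least two of them positive. Let $p_i$ be the largest. The pool has length at most $p_i$, so on it $w_{ij}$ and $\pi_{ij}$ are within $O(p_i)$ of their values $w^*_{ij}$ and $\pi^*_{ij}$ at its midpoint. A type of bidder $i$ in the pool, with value $v$, gains by moving to neither endpoint. By \eqref{eq:diff}, these two inequalities give
\[
\Big|\sum_{j\ne i}p_j\,(vw^*_{ij}-\pi^*_{ij})\Big|\le O(p_i)\sum_{j\ne i}p_j .
\]
Since $w_{ij}^*\ge w_0$, all her values in the pool lie in an interval of length $O(p_i)$. Their density is at most $\delta$, so $p_i=O(\delta p_i)$. This is false for small $\delta$.

Each pool in $I$ therefore contains the mass of a single bidder $j$. Along it, $U_j(v,\cdot)$ is constant and $U_i(v,\cdot)$ is affine for $i\ne j$. So averaging over the pool does not affect its owner, and no point of the pool is better for anyone than both endpoints. The first claim now follows from \eqref{eq:limit}, and the second follows by continuity.
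\end{proof}

We will use the following consequence repeatedly. Suppose that $s$ maximizes $U_i(v,\cdot)$ over $I$ and that rivals have positive mass between $s$ and $s'$. If $s'>s$, then $v$ is at most the supremum of the thresholds of that mass. If $s'<s$, then $v$ is at least their infimum.

\medskip\noindent
\textbf{Step 6: finding a point where bidders 1 and 3 have close values.}
Call a type $s$ of bidder 2 \emph{regular} if $V_2(s)\in(C^{-7},C^{-6})$, the conclusions of Lemmas~\ref{lem:rough} and~\ref{lem:max} hold for it, $\beta$ and $V_2$ are continuous at $s$, all $G_i$ are differentiable at $s$, and $G_2'(s)>0$. Almost every type of bidder 2 with a value in this range is regular. By Lemma~\ref{lem:rough}, a regular point has $\beta(s)\in[C^{-8},C^{-5}]$, lies in the interior of $I$, and satisfies
\begin{equation}
\label{eq:inside}
v_1(s),\,v_3(s)\in[C^{-9},C^{-4}].
\end{equation}

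Let $s$ be regular and $i\in\{1,3\}$. By \eqref{eq:ends} and \eqref{eq:inside}, $S_i$ has a last point at or before $s$ and a first point at or after $s$. Both are optimal for the value $v_i(s)$. Moving from the former to just after $s$, or from the latter to just before $s$, passes positive mass of bidder 2. With \eqref{eq:mono} and \eqref{eq:sep}, this shows that at $s$,
\begin{equation}
\label{eq:fine}
\theta_{23}-O(\delta)\le v_3\le\theta_{13}+O(\delta),\qquad
\theta_{13}-O(\delta)\le v_1\le\theta_{12}+O(\delta).
\end{equation}

Put $\omega=w_0\Delta/10$, and call a regular point \emph{good} if $|v_1(s)-v_3(s)|<\omega$.

\begin{lemma}
\label{lem:good}
For small $\delta$, every limit equilibrium has a good point.
\end{lemma}

\begin{proof}
Otherwise, take limit equilibria without good points along a sequence $\delta\to0$. Map each $I$ affinely onto $[0,1]$, with coordinate $\tau$. Then $v_1$ and $v_3$ are $3$-Lipschitz. Along a subsequence they converge uniformly, $\beta$ converges pointwise, and $w_{ij},\kappa_{ij},\zeta_{ij}$ converge to constants. We keep the same letters for the limits. Bidder 2 has mass at most $\delta^2$ in $I$, so the limit $v_1+v_3$ is affine in $\tau$. Its slope is positive by \eqref{eq:ends}.

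Let $B$ be the limit of $\theta_{13}$, which is nondecreasing. By \eqref{eq:theta}, the limits of $\theta_{12}$ and $\theta_{23}$ are $\varphi(B)$ and $\psi(B)$ for increasing affine maps $\varphi$ and $\psi$. Both maps are linear if $\alpha$ is not geometric, and both are translations if it is. In either case $\varphi\circ\psi=\psi\circ\varphi$.

Subtract from each $U_i(v,\cdot)$ its value at the left end of $I$, and divide by $\delta$. The results converge uniformly in $(v,\tau)\in[0,1]^2$ to
\begin{gather*}
W_1(v,\tau)=w_{13}\int_0^\tau(v-B)\,dv_3,\qquad
W_3(v,\tau)=w_{13}\int_0^\tau(v-B)\,dv_1,\\
W_2(v,\tau)=w_{12}\int_0^\tau(v-\varphi(B))\,dv_1+w_{23}\int_0^\tau(v-\psi(B))\,dv_3 .
\end{gather*}
For $i\in\{1,3\}$, each point $\tau$ in the support of $dv_i$ is a limit of rescaled points of $S_i$. It therefore maximizes $W_i(v_i(\tau),\cdot)$.

Let $\Omega$ be the open set where $v_1>v_3$ and $v_i(0)<v_i<v_i(1)$ for $i\in\{1,3\}$. The argument for \eqref{eq:fine}, now with one rival and no error term, gives the following at almost every $\tau\in\Omega$:
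\[
v_3'(\tau)>0\ \Longrightarrow\ B(\tau)=v_1(\tau),\qquad
v_1'(\tau)>0\ \Longrightarrow\ B(\tau)=v_3(\tau).
\]
Almost every point of $\Omega$ is thus of exactly one of these two kinds. Within a component of $\Omega$, a point of the first kind cannot precede one of the second kind. If it did, there would be arbitrarily close such points $\tau<\tau'$ in a fixed compact subinterval, and they would satisfy $v_1(\tau)=B(\tau)\le B(\tau')=v_3(\tau')$. This contradicts $v_1>v_3$ and continuity.

Each component of $\Omega$ therefore consists of two legs, one of which may be empty. On the first leg only $v_1$ increases, and $v_3=B=x$ is constant. On the second leg only $v_3$ increases, and $v_1=B=y$ is constant. Let $Z$ be the countable set of the numbers $\varphi(x)$ and $\psi(y)$ over all legs.

Now take any $v$ in the support of Lebesgue measure restricted to $K\cap(C^{-7},C^{-6})$. There are uncountably many such $v$. Choose regular points $s_\delta$ with $V_2(s_\delta)\to v$. Along a further subsequence, their rescaled locations tend to some $\tau$, and $\theta_{13}(s_\delta)$ tends to some $B^*$. Then $\tau$ maximizes $W_2(v,\cdot)$, and \eqref{eq:fine} gives
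\[
\psi(B^*)\le v_3(\tau)\le B^*\le v_1(\tau)\le\varphi(B^*).
\]
No $s_\delta$ is good, so $v_1(\tau)-v_3(\tau)\ge\omega$. With \eqref{eq:ends} and \eqref{eq:inside}, this shows that $\tau\in\Omega$.

If $\tau$ is inside a first leg, optimality gives $v=\varphi(x)$. If it is inside a second leg, it gives $v=\psi(y)$. If it is the corner between two legs, it gives $\varphi(x)\le v\le\psi(y)$. At a corner we also have
\[
\psi(y)\le\psi(\varphi(B^*))=\varphi(\psi(B^*))\le\varphi(x),
\]
so again $v=\varphi(x)$. Hence uncountably many values lie in $Z$, a contradiction.
\end{proof}

\medskip\noindent
\textbf{Step 7: crossing a gap in the values of bidder 2.}
Define
\[
y_1=v_1-\theta_{13},\qquad z_1=\theta_{12}-v_1,\qquad
y_3=\theta_{13}-v_3,\qquad z_3=v_3-\theta_{23}.
\]
For small $\delta$, \eqref{eq:fine} gives $|y_1|,|y_3|\le2\omega$ at a good point. By \eqref{eq:sep}, it follows that $z_1,z_3\ge\Delta/2$ there.

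\begin{lemma}
\label{lem:foc}
For small $\delta$, every good point lies in $S_1\cap S_3$ and satisfies $y_1,y_3>0$ and
\begin{equation}
\label{eq:det}
V_2=\theta_{23}+\lambda(\theta_{12}-\theta_{23}),\qquad\text{where}\quad
\lambda=\frac{y_1z_3}{y_1z_3+y_3z_1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $s$ be good. Each $U_i(v,\cdot)$ is differentiable at $s$, so Lemma~\ref{lem:max} gives
\begin{equation}
\label{eq:foc}
s\in S_1\ \Longrightarrow\ w_{13}y_1G_3'=w_{12}z_1G_2',\qquad
s\in S_3\ \Longrightarrow\ w_{13}y_3G_1'=w_{23}z_3G_2' .
\end{equation}
The right-hand sides of both equations are positive. So $s\in S_1$ implies $G_3'(s)>0$ and hence $s\in S_3$, and conversely.

Suppose that $s$ lies in neither set, and let $(s',s'')$ be its component in $I\setminus(S_1\cup S_3)$. By \eqref{eq:ends} and \eqref{eq:inside}, both endpoints are interior to $I$. The functions $v_1$, $v_3$ and $U_2(V_2(s),\cdot)$ are constant on $[s',s'']$. In particular, both endpoints are optimal for bidder 2 with value $V_2(s)$.

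By \eqref{eq:mono} and $z_3\ge\Delta/2$, bidder 3 with value $v_3(s)$ strictly prefers $s$ to $s'$. So $s'\notin S_3$. Immediately to the left of $s'$, then, bidder 1 has mass and bidder 3 has none. Optimality for bidder 2 gives $V_2(s)\ge\theta_{12}(s'-)$. The last point of $S_3$ before $s'$ is optimal for the value $v_3(s)$, and moving from it to $s'$ passes rival mass. Therefore
\[
v_3(s)\le\theta_{13}(s'-)+O(\delta)\le V_2(s)-\Delta+O(\delta).
\]
Similarly, bidder 1 with value $v_1(s)$ strictly prefers $s$ to $s''$, so $s''\notin S_1$. Immediately to the right of $s''$, bidder 3 has mass and bidder 1 has none. Hence $V_2(s)\le\theta_{23}(s''+)$. Moving to $s''$ from the first later point of $S_1$ gives
\[
v_1(s)\ge\theta_{13}(s''+)-O(\delta)\ge V_2(s)+\Delta-O(\delta).
\]
Together these give $v_1(s)-v_3(s)\ge2\Delta-O(\delta)>\omega$, a contradiction.

Both equations in \eqref{eq:foc} therefore hold, and $y_1,y_3,G_1',G_3'$ are positive. The first-order condition of bidder 2 says that $V_2$ is the average of $\theta_{12}$ and $\theta_{23}$ with weights $w_{12}G_1'$ and $w_{23}G_3'$. By \eqref{eq:foc}, these weights are proportional to $z_3/y_3$ and $z_1/y_1$. This is \eqref{eq:det}.
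\end{proof}

Fix $\delta$ small enough for all the statements above, and fix a good point $s^*$. Let $\Psi(s,b)$ be the right-hand side of the formula for $V_2$ in \eqref{eq:det}, with each $\theta_{ij}$ replaced by $\kappa_{ij}(s)b-\zeta_{ij}(s)$ everywhere, including in $\lambda$. Both $\Psi$ and $\partial_b\Psi$ are continuous near $(s^*,\beta(s^*))$. At that point,
\[
-\partial_b\lambda
=\lambda(1-\lambda)\Big(\frac{\kappa_{13}}{y_1}+\frac{\kappa_{13}}{y_3}+\frac{\kappa_{12}}{z_1}+\frac{\kappa_{23}}{z_3}\Big)
\ge\frac{z_1z_3(y_1+y_3)}{(y_1z_3+y_3z_1)^2}
\ge\frac{\min\{z_1,z_3\}}{(y_1+y_3)\max\{z_1,z_3\}} .
\]
We have $\theta_{12}-\theta_{23}\ge\max\{z_1,z_3\}$ and $y_1+y_3=v_1-v_3<\omega$. Hence
\[
\partial_b\Psi=(1-\lambda)\kappa_{23}+\lambda\kappa_{12}+(\theta_{12}-\theta_{23})\,\partial_b\lambda
\le\frac1{w_0}-\frac{\Delta}{2\omega}<0 .
\]

Since $\beta$ and $V_2$ are continuous at $s^*$, there is an open interval $I'\subset I$ around $s^*$ with the following properties.
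\begin{enumerate}
\item Almost every type of bidder 2 in $I'$ is good. By Lemma~\ref{lem:foc}, this implies $S_2\cap I'\subseteq S_1\cap S_3$.
\item $v_3(s)<\theta_{13}(s')<v_1(s)$ for all $s,s'\in I'$.
\item On $I'\times[\inf_{I'}\beta,\sup_{I'}\beta]$, the function $\Psi$ is continuous, and it is decreasing in $b$.
\end{enumerate}

Because $G_2'(s^*)>0$, the set $G_2(I')$ contains an open interval. On that interval $Q_2$ is strictly increasing with values in the nowhere dense set $K$. It cannot be continuous there, so $Q_2(q-)<Q_2(q+)$ at some point $q$ of the interval. Let $[s',s'']=G_2^{-1}(q)\subset I'$. Both endpoints lie in $S_2$, and hence in $S_1\cap S_3$.

Bidder 2 has no mass in $[s',s'']$. If bidder 3 had mass there, then by property 2, bidder 1 with value $v_1(s')$ would gain by moving from $s'$ to $s''$. If bidder 1 had mass there, then bidder 3 with value $v_3(s'')$ would gain by moving from $s''$ to $s'$. So the interval has no mass at all, and $s'=s''$.

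Good points approach $s'$ from both sides. Taking limits in \eqref{eq:det} and using property 3, we obtain
\[
Q_2(q-)=\Psi\big(s',\beta(s'-)\big)\ge\Psi\big(s',\beta(s'+)\big)=Q_2(q+),
\]
a contradiction. No limit equilibrium exists for this $\delta$, and Lemma~\ref{lem:limit} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:budgets}}
\label{sec:proofbudgets}

Take $H$, $Q_i$ and $\eps$ from Section~\ref{sec:proofgsp}, and relabel the bidders so that $q_1<\dots<q_n$. Recall that $Q_i=0$ up to $q_i$, that $Q_i=H$ above $\bar q_i$, and that $\bar q_i<q_{i+1}$.

\medskip\noindent
\textbf{Step 1: placing the $n$ distributions at different scales.}
Choose $R\ge\max\{2,3nH/\eps\}$, and let $\tilde Q=\sum_{l=1}^nR^lQ_l$. In $R^{-i}\tilde Q$, the terms with $l<i$ sum to at most $nH/R\le\eps/3$. The terms with $l>i$ vanish except where $Q_i=H$. So $\min\{R^{-i}\tilde Q,H\}$ is uniformly within $\eps/3$ of $Q_i$.

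Choose a smooth $Q$ on $[0,1]$ with $Q(0)=0$, positive derivative, and $\|Q-\tilde Q\|_1\le\eps/3$. Let the values on the GSP platform be i.i.d.\ with quantile function $Q$. They have a smooth positive density on $[0,Q(1)]$, and
\begin{equation}
\label{eq:scale}
|t-R^{-i}|\le\frac{\eps}{3Q(1)}\quad\Longrightarrow\quad
\big\|\min\{tQ,H\}-Q_i\big\|_1\le\eps .
\end{equation}

\medskip\noindent
\textbf{Step 2: selecting the scales with budgets.}
Let the second platform post the price $M$. The values there are independent copies of $M\xi$, where $\xi$ is uniform on $[0,2R^n]$. Give bidder $i$ the budget $\rho_i=M\,\Prob(\xi\ge R^i)$. Whatever the other bidders do, the GSP term in $\Gamma_i$ lies in $[0,Q(1)]$. Thus $\Gamma_i/M$ is uniformly within $Q(1)/M$ of
\[
\mu\,\Prob(\xi\ge R^i)+\E\big[(\xi-1-\mu)^+\big].
\]
This convex function does not depend on $M$, and its unique minimizer is $\mu=R^i-1$. For large $M$, then, every minimizer $\mu_i$ of $\Gamma_i$ is so close to $R^i-1$ that $t=1/(1+\mu_i)$ satisfies the hypothesis of \eqref{eq:scale}.

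By Lemma~\ref{lem:pacing}, an $\eps$-equilibrium of this market would give an $\eps$-equilibrium of the GSP auction with quantile functions $Q/(1+\mu_i)$. Theorem~\ref{thm:gsp} excludes this. \qed

\subsection{Proof of Proposition~\ref{prop:equal}}
\label{sec:proofequal}

We first solve the GSP auction without budgets. Let the type of quantile $s$ bid $\beta(s)=\int_0^sf(u)\,du$, where $f>0$. Formula \eqref{eq:diff} applies with $G_i(s)=s$ and no truncation of bids. Writing $w(s)$ for the common value of the $w_{ij}(s)$, all thresholds equal
\[
\theta(s)=\int_0^sL(s,u)f(u)\,du,\qquad
L(s,u)=1+\frac1{w(s)}\sum_{k=1}^{n-1}\alpha_{k+1}\binom{n-2}{k-1}(1-s)^{k-1}u^{n-1-k}.
\]
Indeed, $\pi_{ij}=\beta w+\E[\alpha_{k+1}(\beta-c)]$, and $\beta(s)-c$ is the integral of $f$ over those $u<s$ for which none of the remaining bidders lies in $[u,s)$. By convexity of the CTRs, $w$ is nondecreasing, and it is positive on $(0,1]$. Hence $L\ge1$, and $L$ is smooth and nonincreasing in $s>0$.

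Starting from $f_0=0$, define
\[
L(s,s)f_{m+1}(s)=Q'(s)-\int_0^s\partial_sL(s,u)f_m(u)\,du .
\]
The sequence $f_m$ is nondecreasing. Put $Y_m(s)=\int_0^sL(u,u)f_m(u)\,du$. Integrating the recursion shows by induction that $Y_m$ is finite and that
\[
0\le Y_{m+1}(s)-Y_m(s)=Q(s)-\int_0^sL(s,u)f_m(u)\,du .
\]
So $f_m$ increases to an integrable $f>0$, which is a fixed point of the recursion. For this $f$, the function $\theta$ is locally absolutely continuous on $(0,1]$, with $\theta'=Q'$ almost everywhere and $0\le\theta\le Q$. Since $Q(0)=0$, we get $\theta=Q$. Thus $\partial_sU_i(v,s)=(n-1)w(s)(v-Q(s))$, and the bid $\beta(s)$ is optimal for the value $Q(s)$.

Now let all bidders use a common multiplier $t\in(0,1]$. They bid $t\beta$ in GSP, and they buy at the posted price when their paced value is at least $M$. These are best responses for the paced values. The spending of each bidder is continuous in $t$ and tends to $0$ as $t\to0$. Choose $t=1$ if this is feasible, and otherwise choose $t$ so that the spending equals $\rho$. Each bidder's utility then equals $\Gamma_i(1/t-1)$, so her strategy is optimal by weak duality. \qed

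\subsection{Proof of Theorem~\ref{thm:class}}
\label{sec:proofclass}

Suppose that some GSP platform has $\alpha_2>\alpha_n$. Use the values $Q_i$ of Theorem~\ref{thm:gsp} there and zero values elsewhere. The minimizers of $\Gamma_i$ are at most $JH/\rho_i$. For large budgets, the paced values therefore lie in the neighborhood of Theorem~\ref{thm:gsp}. By Lemma~\ref{lem:pacing}, the market has no $\eps$-equilibrium.

Conversely, suppose that every GSP platform has $\alpha_2=\alpha_n$. On these platforms, use the profile from part 2 of Theorem~\ref{thm:gsp}. It costs nothing, and no deviation raises utility there, so we may ignore them.

On the other platforms, restrict bids to a finite grid $\{0,g,2g,\dots\}$ that extends beyond $\bar v$. Let $\bar\mu=J\bar v/\min_i\rho_i$, and consider an auxiliary game with $2n$ players. Bidder $i$ maximizes her utility minus $\mu_iS_i$, where $S_i$ is her spending. A second player chooses $\mu_i\in[0,\bar\mu]$ to maximize $\mu_i(S_i-\rho_i)$.

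A bidder's strategies form a convex weak$^*$ compact set. Payoffs are affine in each player's own strategy. They are also continuous, because by independence they are polynomials in the multipliers and in finitely many weak$^*$ continuous linear functionals of the strategies. A game with compact convex strategy sets in locally convex Hausdorff spaces and with such payoffs has a Nash equilibrium \citep{glicksberg1952}.

In this equilibrium, comparison with bidding zero gives $(1+\mu_i)S_i\le J\bar v$. If $\mu_i=\bar\mu$, then $S_i<\rho_i$, and the second player would prefer $\mu_i=0$. Hence $\mu_i<\bar\mu$, which implies $S_i\le\rho_i$ and $\mu_i(\rho_i-S_i)=0$. The utility of bidder $i$ therefore equals the value at $\mu_i$ of her dual function with bids restricted to the grid. By weak duality, the profile is an exact equilibrium on the grid. This part of the argument applies to all four formats.

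It remains to compare grid bids with real bids for a paced value $v\le\bar v$. In GFP, only bids $b\le v$ matter. The next grid point strictly above $b$ gives at least as many clicks and costs at most $g$ more per click. VCG and posted prices are truthful, so bidding a grid point within $g$ of $v$ loses at most $g$. Thus $\Gamma_i(\mu_i)$ exceeds the utility of bidder $i$ by at most $(1+\bar\mu)Jg$. By weak duality, the profile is an $\eps$-equilibrium once $g\le\eps/((1+\bar\mu)J)$. \qed

\end{document}
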